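# The Price of Truncation in Hidden Markov Models: From Viterbi Training to Exact EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated variational EM restricts the posterior of a generative model to a list of $S$ latent configurations. It contains hard EM and exact EM as boundary cases. We determine the trade-off between list size and accuracy for hidden Markov models with Gaussian emissions. The *price of truncation* is the amount per time step by which the best truncated free energy of any model with $C$ states falls short of the true log-likelihood. For sequences of length $T$ in dimension $D$, lists begin to matter when $\log S$ is of order $T/\log C$. If $\log S\sim\rho DT/(2\log C)$, the price is $(G(\rho)+o(1))\,D/(2\log^2C)$, where $G$ is an explicit function that decreases from $\pi^2/2$ to $0$. This law is the same for all stationary data on a cube with a positive Lipschitz conditional density and exponentially fading memory. For independent data and $\log S\sim rT$, the price becomes a power of $C$, and we find the exact exponent for $0<r\le(1-\log2)D/2$. The lower bounds hold for every choice of transitions, means and covariances.

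## 1 Introduction

Expectation maximization (EM; Dempster et al., 1977) averages over all latent configurations of a generative model. Hard EM keeps only the most probable one. For hidden Markov models (HMMs) it is known as Viterbi training (Juang and Rabiner, 1990). Truncated variational EM (TV-EM; Lücke, 2016) places both procedures in one family within the free energy framework of Neal and Hinton (1998). It keeps a list of $S$ configurations per data point and increases the logarithm of their total joint probability.

Lücke (2016) presents the list size as a way to trade efficiency for accuracy, and proposes list versions of Viterbi training as an application. Algorithms that find the $S$ best paths are available (e.g. Seshadri and Sundberg, 1994). What the trade-off is remains to be determined. How long must a list be to improve on Viterbi training, and how much does it then gain?

For a fixed model this is a question about the tail of its posterior. During training, however, the model adapts to the truncation, and it can use additional states to make its posterior easier to truncate. The relevant quantity is therefore the optimum of the truncated objective over all models of a given size. We compute this optimum asymptotically.

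Sec. 2 states the problem and the results, and Sec. 3 discusses earlier work. Sec. 4 solves an extremal problem for Brownian motion. Sec. 5 derives general lower and upper bounds on the price, and Sec. 6 applies them to prove the results. Sec. 7 discusses their meaning and their limits.

## 2 The Price of Truncation – Summary of the Results

### 2.1 Problem Description and Notation

Fix a dimension $D$, and write $Q=[0,1]^D$ and $V=D/2$. The data form a stationary process $(Y_t)_{t\in\mathbb Z}$ in $Q$. We assume that it has a positive conditional density $f$, defined for all pasts, with

$$\big|\log f(y_0\mid y_{<0})-\log f(y'_0\mid y'_{<0})\big|\le A\sum_{j\ge0}\theta^j\,|y_{-j}-y'_{-j}|\tag{1}$$

for some $A<\infty$ and $0<\theta<1$. Examples are independent data and finite-order Markov chains with positive Lipschitz densities. Put $f_t=f(Y_t\mid Y_{<t})$, and let $p^*$ be the density of $Y_{1:T}$. By (1), $\log f$ is bounded and

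$$\log p^*(Y_{1:T})=\sum_{t=1}^T\log f_t+O(1).\tag{2}$$

The error term vanishes for independent data.

A model $\Theta$ is a finite directed multigraph whose nodes are called *states*. It has an initial distribution $\pi$ and edge probabilities $P(e)$ that sum to one over the edges leaving each state. Every edge carries a Gaussian density $\varphi_e$ with arbitrary mean $\mu_e$ and positive definite covariance $\Sigma_e$. The latent variable is a path $s=(c_0,e_1,\dots,e_T)$, whose state at time $t$ we call $c_t$, and

$$p(s,y_{1:T}\mid\Theta)=\pi(c_0)\prod_{t=1}^TP(e_t)\,\varphi_{e_t}(y_t).$$

After adding one start state, this class contains the classical HMMs with one Gaussian per state. It also contains HMMs with mixture emissions, where the component labels are part of the path.

By Prop. 3 of Lücke (2016), the expected free energy after a full truncated E-step with list size $S$ is

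$$\mathcal F_S(\Theta)=\mathbb E\,\max_{|\mathcal K|\le S}\ \log\sum_{s\in\mathcal K}p(s,Y_{1:T}\mid\Theta).$$

We define the **price of truncation** as

$$\Delta=\Delta(C,S,T)=\frac1T\,\inf_\Theta\Big[\mathbb E\log p^*(Y_{1:T})-\mathcal F_S(\Theta)\Big],\tag{3}$$

where $\Theta$ ranges over models with at most $C$ states. The bracket is a sum of two Kullback–Leibler divergences: one between data and model, and one, averaged over the data, between the truncated and the exact posterior. Thus $\Delta\ge0$, and $\Delta$ is non-increasing in $C$ and $S$.

We write $L=\log C$. Error terms may depend on the data law and on parameters that have been fixed, but never on the model.

### 2.2 The Interpolation Law

For $0\le\rho<\infty$ define

$$G(\rho)=\frac12\min\Big\{\int_0^1\psi'^2\ :\ \psi(0)^2=2\rho,\ \ \psi(1)=0,\ \ \int_0^1\psi^2=1\Big\}-\frac{\rho^2}2,\tag{4}$$

and put $G(\infty)=0$. For $\rho>0$ this function has the parametric form

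$$\rho=\frac{2\omega\sin^2\omega}{2\omega-\sin2\omega},\qquad G=\frac{\omega^2}{2}\cdot\frac{2\omega+\sin2\omega}{2\omega-\sin2\omega}-\frac{\rho^2}2,\qquad-\infty<\omega^2<\pi^2,\tag{5}$$

where $\omega$ is real or purely imaginary. In particular,

$$G(0)=\frac{\pi^2}2,\qquad G(1)=\frac{\pi^2}8-\frac12,\qquad G(3/2)=\frac38,\qquad G(\rho)\sim2\rho^2e^{-2\rho}\quad(\rho\to\infty).$$

**Theorem 1.** *Assume (1). Let $C\to\infty$, $T\ge L^7$, and*

$$\frac{L\log S}{VT}\to\rho\in[0,\infty].$$

*Then*

$$\Delta(C,S,T)=\big(G(\rho)+o(1)\big)\,\frac{V}{L^2}.$$

*The same holds if (3) is restricted to classical HMMs with one Gaussian per state.*

The second result concerns longer lists. For $0<r<V$, let $\kappa(r)>0$ be the unique solution of

$$r=V\Big(1-\frac{\log(1+\kappa)}{\kappa}\Big).\tag{6}$$

**Theorem 2.** *Let the data be independent and satisfy (1). Let $C\to\infty$, $T\ge C$, and $(\log S)/T\to r\in(0,V)$. Then*

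$$C^{-\kappa(r)-o(1)}\le\Delta(C,S,T)\le C^{-\min\{\kappa(r),1\}+o(1)}.$$

*In particular, $\Delta=C^{-\kappa(r)+o(1)}$ for $0<r\le V(1-\log2)$.*

For small $r$ we have $\kappa(r)\sim2r/V$, which agrees with the factor $e^{-2\rho}$ in the tail of $G$.

The following picture motivates the proofs. Along a path that generates the data, the log-weight is a random walk of variance $V$ plus a drift chosen by the model. The logarithms of $C$ normalized forward variables can usefully range over a window of width about $L$. At the top of the window one state dominates, and likelihood is lost. At the bottom, the path can be kept in the window by merging it with others, but all the merged paths must then be listed. The function $G$ describes the best compromise between these two losses.

## 3 Hard EM, Trellis Codes and Related Work

**Hard and truncated EM.** The bias of Viterbi training in a fixed parametric family has been studied by Lember and Koloydenko (2008) and by Allahverdyan and Galstyan (2011). The list objective also appears in Saeedi et al. (2017). For mixture models, short lists were investigated by Hughes and Sudderth (2016) and by Lücke and Forster (2019). These works do not determine how the optimum over models depends on the list size.

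**Source coding.** Hard EM with learned prior probabilities is closely related to entropy-constrained quantization (Chou et al., 1989). Viterbi and Omura (1974) showed that random trellis codes approach the rate-distortion function. Our construction uses their shift-register ensemble, with parallel edges as in trellis-coded quantization (Marcellin and Fischer, 1990). Summing over many codewords to approximate a density is the idea of channel resolvability (Han and Verdú, 1993). The exponent (6) has a form familiar from convolutional codes (Forney, 1974).

**Branching random walks.** Merhav (2010) relates tree codes to directed polymers. A correction of order $1/\log^2C$ for systems of $C$ particles was predicted by Brunet and Derrida (1997), and proved for branching random walks with selection by Bérard and Gouéré (2010); see also Gantert et al. (2011). The endpoint $G(0)=\pi^2/2$ is the constant that this theory suggests for a single best path, and we include it for completeness. From this literature we take the change of measure along a distinguished path (Lyons et al., 1995) and the use of second moments restricted to confined paths.

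The main contribution here concerns $\rho>0$ and $r>0$. In these regimes the lower boundary of the window reflects at a cost, and the optimal drift of the model becomes part of the problem.

## 4 Brownian Paths of Bounded Rise

The *rise* of a function $x$ on an interval is $U(x)=\sup_{u\le t}(x(t)-x(u))$. It is convex in $x$ and $2$-Lipschitz in the supremum norm. For a standard Brownian motion $B$ and a bounded function $d$, put

$$\Pi_K(d)=\mathbb P\big(U(B+d)\le1\text{ on }[0,K]\big).$$

Linear drifts lead to a classical exit problem (compare Taylor, 1975). For $b\in\mathbb R$ let

$$R(b)=\min\Big\{\int_0^1\psi'^2+b\,\psi(0)^2\ :\ \psi(1)=0,\ \int_0^1\psi^2=1\Big\},\qquad\mathcal E(b)=\frac{b^2+R(b)}2 .$$

**Proposition 1.** *The function $R$ is real-analytic, and $R'/2$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. For $\rho=R'(b)/2$,*

$$G(\rho)=\tfrac12\big(R(b)-2b\rho-\rho^2\big).$$

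*The function $G$ satisfies (5) and is continuous on $[0,\infty]$. Moreover, $K^{-1}\log\Pi_K(t\mapsto bt)\to-\mathcal E(b)$ as $K\to\infty$.*

The proof is in Appendix A. A general HMM can produce an arbitrary time-dependent drift. The next result shows that this freedom gives no advantage.

**Proposition 2.** *The function $\mathcal E$ is convex, and $\mathcal E'>0$. For every $K>0$ and every continuous $d$ with $d(0)=0$,*

$$\Pi_K(d)\le\exp\Big(-K\,\mathcal E\Big(\frac{d(K)-1}{K}\Big)\Big).$$

**Proof.** Wiener measure is log-concave (Borell, 1974), and $U$ is convex. Hence $\Pi_K$ is a log-concave function of $d$. It is also upper semicontinuous under uniform convergence. By Prop. 1, $\mathcal E$ is convex. It is non-decreasing because the rise increases with the drift. As it is analytic and not constant, $\mathcal E'>0$ everywhere.

Extend $d$ to the half-line by repeating it, with a downward jump of size one after each period:

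$$\hat d(jK+u)=d(u)+j\,(d(K)-1),\qquad0\le u<K,\quad j=0,1,\dots$$

Suppose that $B+\hat d$ has rise at most one within each of the first $N$ periods. This event has probability $\Pi_K(d)^N$. An interval that meets $i+1$ periods contains $i$ jumps, so the rise on $[0,NK)$ is also at most one. By stationarity of Brownian increments,

$$\Pi_{(N-1)K}\big(\hat d(u+\cdot)\big)\ge\Pi_K(d)^N\qquad\text{for all }0\le u<K.$$

Log-concavity gives the same bound for any finite average of these shifts.

Let $b'=(d(K)-1)/K$. The function $\hat d(t)-b't$ is periodic and piecewise continuous. Averages over increasingly many equally spaced shifts therefore converge uniformly to $b't$ plus a constant. Constants do not affect the rise, so $\Pi_{(N-1)K}(t\mapsto b't)\ge\Pi_K(d)^N$. Take $N$-th roots, let $N\to\infty$, and use Prop. 1. □

Given $\rho\in(0,\infty)$, let $b$ solve $R'(b)=2\rho$, and put $\lambda=\mathcal E'(b)=b+\rho>0$. Prop. 1 gives

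$$G(\rho)+\lambda\rho=\tfrac12\big(R(b)+\rho^2\big)=\mathcal E(b)+\tfrac12\lambda^2-\lambda b.\tag{7}$$

It also gives $G'(\rho)=-\lambda$, so $G$ is strictly decreasing and convex.

**Proposition 3.**

*(a) For every $K>0$ and every continuous $d$ with $d(0)=0$,*

$$\mathbb E\big[e^{\lambda(B+d)(K)};\ U(B+d)\le1\text{ on }[0,K]\big]\le e^{\lambda-K(G(\rho)+\lambda\rho)}.$$

*(b) For $x(t)=B(t)-\rho t$ and every $\eta>0$,*

$$\liminf_{K\to\infty}\frac1K\log\mathbb P\big(U(x)\le1\text{ on }[0,K],\ |x(K)+\rho K|\le\eta K\big)\ge-G(\rho).$$

**Proof.** (a) By the Cameron–Martin formula, the left side equals $e^{\lambda^2K/2+\lambda d(K)}\,\Pi_K(t\mapsto d(t)+\lambda t)$. Apply Prop. 2, where now $b'=\lambda+(d(K)-1)/K$, and use $\mathcal E(b')\ge\mathcal E(b)+\lambda(b'-b)$. The terms containing $d(K)$ cancel. The remaining exponent is $\lambda-K(\mathcal E(b)+\lambda^2/2-\lambda b)$, and (7) gives the claim.

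(b) Let $\mathbb P_b$ be the law of Brownian motion $x$ with drift $b$ on $[0,K]$. Then

$$\frac{d\mathbb P_{b'}}{d\mathbb P_b}=\exp\big((b'-b)\,x(K)-(b'^2-b^2)K/2\big).$$

By Prop. 1, for every real $h$,

$$\frac1K\log\mathbb E_b\big[e^{hx(K)}\ \big|\ U(x)\le1\big]\to-\frac{R(b+h)-R(b)}2 .$$

The derivative of the limit at $h=0$ is $-\rho$. Chernoff's bound shows that $x(K)/K\to-\rho$ in probability under $\mathbb P_b(\,\cdot\mid U(x)\le1)$.

Now change the drift from $b$ to $-\rho$. The lower limit in (b) is at least

$$\lambda(\rho-\eta)-\tfrac12(\rho^2-b^2)-\mathcal E(b)=-G(\rho)-\lambda\eta .$$

The event shrinks with $\eta$, so the last term can be dropped. □

## 5 Bounds on Truncated Free Energies

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^D$, and put

$$\Xi_t=\sum_{u=1}^t\frac{D-|g_u|^2}{2}.$$

The steps of this walk have mean zero, variance $V$, and cumulant generating function $\Lambda(\kappa)=V(\kappa-\log(1+\kappa))$ for $\kappa>-1$. Eqn. 6 says that $\Lambda(\kappa)=\kappa r$.

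### 5.1 Tempered Forward Variables

Fix a model, a past $Y_{\le0}$, and a number $\gamma>0$. For paths of length $t$ define

$$W_t(s)=\frac{p(s,Y_{1:t}\mid\Theta)}{f_1\cdots f_t},\qquad\alpha_t(c)=\Big(\sum_{s:\,c_t=c}W_t(s)^{1+\gamma}\Big)^{1/(1+\gamma)},\qquad Z_t=\sum_c\alpha_t(c).$$

Then $\alpha_0=\pi$, $Z_0=1$, and

$$\alpha_{t+1}(c')^{1+\gamma}=\sum_{c}\sum_{e:\,c\to c'}\Big(\alpha_t(c)\,P(e)\,\frac{\varphi_e(Y_{t+1})}{f_{t+1}}\Big)^{1+\gamma}.\tag{8}$$

Let $\hat{\mathbb P}$ be the law under which the model generates the data. That is, $s$ is drawn from the chain and $Y_t=\mu_{e_t}+\Sigma_{e_t}^{1/2}g_t$. Let $\Omega_t$ be the event that $Y_1,\dots,Y_t\in Q$. On this event put

$$x_t=\log\alpha_t(c_t),\qquad X_t=\log\frac{W_t(s)}{\pi(c_0)},\qquad\ell_t=x_t-x_0-X_t .$$

We have $\ell_0=0$. Keeping a single term of (8) shows that $\ell_t$ is non-decreasing. It records how much the forward variable has gained from other paths.

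**Proposition 4.**

*(a) Under the data law, $Z_t$ is a positive supermartingale. Suppose that $-\mathbb E\log Z_n\ge\chi\ge0$ for all pasts and all models with at most $C$ states. Then*

$$T\Delta\ge\lfloor T/n\rfloor\,\chi-\gamma\log S-O(1).$$

*The term $O(1)$ is absent for independent data.*

*(b) For every measurable $F\ge0$,*

$$\mathbb E\sum_c\alpha_t(c)\,F(c,Y_{1:t})=\hat{\mathbb E}\big[e^{-\gamma\ell_t}F(c_t,Y_{1:t});\ \Omega_t\big].$$

*In particular, for every $\delta>0$,*

$$\hat{\mathbb E}\big[e^{-\gamma\ell_t};\ \Omega_t,\ x_t<-(1+\delta)L\big]\le e^{-\delta L}.\tag{9}$$

**Proof.** (a) In (8), bound the $\ell^{1+\gamma}$ norm by the $\ell^1$ norm and use $\int_Q\varphi_e\le1$. This gives the supermartingale property. In particular, $\mathbb E\log Z_t$ is non-increasing.

By Hölder's inequality, every list with $|\mathcal K|\le S$ satisfies

$$\sum_{s\in\mathcal K}W_T(s)\le S^{\gamma/(1+\gamma)}\Big(\sum_c\alpha_T(c)^{1+\gamma}\Big)^{1/(1+\gamma)}\le S^\gamma Z_T .$$

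The recursion (8) is homogeneous, so it can be restarted at any time $t$ with initial distribution $\alpha_t/Z_t$. Hence $-\mathbb E\log Z_T\ge\lfloor T/n\rfloor\chi$. Now use (2).

(b) Write $\alpha_t(c)=\sum_{s:\,c_t=c}W_t(s)\,(W_t(s)/\alpha_t(c))^\gamma$. The second factor is $e^{-\gamma\ell_t}$. The first changes the data law into $\hat{\mathbb P}$ restricted to $\Omega_t$. For (9), note that states with $\alpha_t(c)<e^{-(1+\delta)L}$ have total weight at most $e^{-\delta L}$. □

We next separate the influence of the data law on $X_t$. Let $\bar f_u$ be $f_u$ evaluated after projecting every observation onto $Q$, and set

$$H_t=\sum_{u=1}^t\big(\log\bar f_u-\hat{\mathbb E}[\log\bar f_u\mid s]\big).$$

On $\Omega_t$ we then have

$$X_t=d_t+\Xi_t-H_t,\tag{10}$$

where $d_t$ is determined by $s$, and $\Xi$ is independent of $s$.

**Proposition 5.** *The following statements hold uniformly over models, pasts and paths $s$.*

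*(a) For every $\eta>0$, $\ \hat{\mathbb P}\big(\Omega_n,\ \max_{t\le n}|H_t|>\eta\sqrt n\ \big|\ s\big)\to0$ as $n\to\infty$.*

*(b) For every $\delta>0$ there is $c_*>0$ such that, for all large $n$ and all $t$, one of two alternatives holds. Either one of the edges $e_{t+1},\dots,e_{t+n}$ emits outside $Q$ with probability at least $c_*$, or $H_{t+n}-H_t\le\delta n$ whenever $\Xi_{t+n}\ge\Xi_t$.*

The proof is in Appendix B.

### 5.2 Random Trellis Models

For the upper bounds, consider the walk $X_t=\Xi_t-at$ with $0\le a\le V$. A *frame* consists of $J$ blocks of $n$ steps, where $N=Jn$ satisfies $L\le N\le2L^4$.

Choose a measurable set of *good* trajectories for one block, with probability $p_0>0$. We require that in a good block every step is at least $-L^3$, and we let $x_*$ be a lower bound on the total increment of a good block. Let $\mathcal G$ be the event that all $J$ blocks are good, and put $p=p_0^J$. For an interval $I$ of time steps, let $X(I)$ be the sum of its increments and $j(I)$ the number of blocks it meets.

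**Proposition 6.** *Fix $\delta\in(0,1)$, and let $C$ be large and $T\ge N$. There is a random variable $Z\ge0$ with $\mathbb EZ=p$ and*

$$\frac{\operatorname{Var}Z}{p^2}\le\sum_{\mathcal I}\mathbb E\Big[\prod_{I\in\mathcal I}e^{X(I)-(1-\delta)L}\,p_0^{-j(I)}\ \Big|\ \mathcal G\Big],\tag{11}$$

*where $\mathcal I$ ranges over non-empty families of disjoint intervals in $\{1,\dots,N\}$, such that*

$$\Delta\le-\frac1N\,\mathbb E\log\max\Big\{\min\Big(Z,\ \frac{S_0\,e^{Jx_*}}{C}\Big),\ e^{-A_1N}\Big\}+O\Big(\frac1N+\frac NT\Big).\tag{12}$$

*Here $S_0=\lfloor S^{N/T}\rfloor$, and $A_1\ge1$ depends only on the data law. The bound also holds for classical HMMs. For independent data and the full model class, $1/N$ in the error term can be replaced by $1/C$.*

**Proof.** *The model.* Put $m=\lceil L^{2D}\rceil$, and let $\nu$ be the least integer with $m^{\nu-1}\ge e^{(1-\delta)L}$. Define $\sigma$ by

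$$\log m+V\log(2\pi e\sigma^2)=a.$$

Then $\sigma\le L^{-2}$. Let $\varphi_\sigma$ be the centered isotropic Gaussian density with variance $\sigma^2$ per coordinate. Put $\varepsilon=1/\lceil L^5\rceil$, and let $k$ be the least integer with $\theta^k\le L^{-5}$. For every $t\le N$ and every string of $\nu$ symbols from $\{1,\dots,m\}$, draw an independent offset $o_t(\text{string})$ uniformly from $[0,1)^D$.

The model starts at a root state and returns there after each frame. With probability $1/C$ it traverses the frame along a single fallback path with standard Gaussian emissions. Otherwise it generates a uniformly random word $w=(w_{2-\nu},\dots,w_N)$, choosing $\nu$ symbols in the first step and one in each later step.

At time $t$ it also chooses a grid point $z_t\in\{-1,\dots,1/\varepsilon\}^D$, with probability proportional to

$$f(\varepsilon z_t\mid\varepsilon z_{t-1},\dots,\varepsilon z_{t-k},0,0,\dots).$$

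Here all arguments are projected onto $Q$, and those from before the frame are replaced by $0$. The emission is isotropic Gaussian with mean $\varepsilon(z_t+o_t(w_{t-\nu+1:t}))$ and variance $\varepsilon^2\sigma^2$.

A state stores the position in the frame, the last $\nu-1$ symbols, and the last $k$ grid points. The numbers of states and edges are at most $e^{(1-\delta)L+O(\log^2L)}\le C$. Using the edges as states therefore gives a classical HMM of admissible size. For the last assertion of the proposition, take $k=0$ and $\varepsilon=1/C$ instead. There are then still at most $C$ states.

*Weights of paths.* Fix the data in one frame. A word $w$ determines grid points $z_t$ and residuals $v_t(w)\in[-\frac12,\frac12)^D$ through

$$Y_t/\varepsilon=z_t+o_t(w_{t-\nu+1:t})+v_t(w).$$

It thus determines a path. Whatever the data are, the residuals belonging to different pairs (time, string) are independent and uniform.

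Let $X^w$ be the walk with increments $\log(\varphi_\sigma(v_t(w))/m)$. By (1), the log-probability of choosing $z_t$ is $D\log\varepsilon+\log f_t+O(\varepsilon+\theta^k+\theta^t)$. The joint probability of path and data in the frame, divided by $\prod_tf_t$, is therefore

$$m^{1-\nu}\,e^{X^w_N}\,e^{O(1)}.$$

For independent data and the second choice of parameters, the last factor is $e^{O(N/C)}$. For the fallback path the corresponding ratio is at least $e^{-A_1N}$. Define

$$Z=\sum_wm^{1-\nu}\,e^{X_N^w}\,\mathbf 1\{X^w\in\mathcal G\}.$$

Each non-zero term is at least $e^{Jx_*}/C$. The $S_0$ largest terms thus sum to at least $\min(Z,S_0e^{Jx_*}/C)$.

Keep the $S_0$ best paths in each complete frame, and use the fallback path in a final incomplete frame. The product of these lists has at most $S$ elements. Averaging over the offsets and using (2) gives the bound (12) in expectation, and hence for some fixed choice of offsets.

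*Moments.* Write $Z$ as the average, over a uniform word $w$, of $\mathbf 1\{X^w\in\mathcal G\}\prod_t\varphi_\sigma(v_t(w))$. If $v$ has density $\varphi_\sigma$, then $\log(\varphi_\sigma(v)/m)$ has the law of $\Xi_1-a$. A step of at least $-L^3$ forces $|v|<1/2$. Hence $\mathbb EZ=p$.

For two words $w,w'$, call $t$ *shared* if their last $\nu$ symbols at time $t$ agree. Let $\mathcal I$ be the family of maximal intervals of shared times. An interval $I\in\mathcal I$ requires $|I|+\nu-1$ agreeing symbols. The symbols required by different intervals are separated by a disagreement. For independent uniform words, a given family therefore has probability at most $\prod_{I\in\mathcal I}m^{1-\nu-|I|}$.

If $\mathcal I$ is empty, the expected product of the terms of $w$ and $w'$ is $p^2$. Otherwise, first integrate out the residuals of $w'$ at unshared times. A block without shared times contributes $p_0$. In the other blocks we drop the constraint on $w'$, and each unshared time contributes at most one. Each shared time leaves one additional factor $\varphi_\sigma(v_t(w))$. The expected product is thus at most

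$$p^2\,\mathbb E\Big[\prod_{I\in\mathcal I}m^{|I|}\,e^{X(I)}\,p_0^{-j(I)}\ \Big|\ \mathcal G\Big].$$

Multiplying by the probability of $\mathcal I$ and summing gives (11). □

**Corollary 1.** *Let $L^4\le N\le2L^4$ and $T\ge L^7$. Suppose that on $\mathcal G$ every interval satisfies*

$$X(I)\le(1-2\delta)L+j(I)\log p_0.\tag{13}$$

*Then, also for classical HMMs,*

$$\Delta\le\max\Big\{\frac{\log(1/p_0)}{n},\ -\frac{x_*}{n}-\frac{\log S}{T}\Big\}+O(L^{-3}).$$

**Proof.** There are at most $N^{2i}$ families of $i$ intervals, and each factor in (11) is at most $e^{-\delta L}$. By Chebyshev's inequality, $\mathbb P(Z<p/2)=O(N^2e^{-\delta L})$. Insert this and $S_0\ge S^{N/T}/2$ into (12). □

## 6 Applications of the Bounds

### 6.1 Lists of Vanishing Rate

We prove Theorem 1 for $0<\rho<\infty$.

**Lower bound.** Only $\log S\le(\rho+o(1))VT/L$ is needed here. Let $\lambda$ be as in Sec. 4. Fix a small $\delta>0$ and a large $K$, and put

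$$M=(1+3\delta)L,\qquad n=\lceil KM^2/V\rceil,\qquad\gamma=\lambda/M .$$

We use the notation of Sec. 5.1 for an arbitrary model and past. Let $\tau$ be the first time at which $Z_t>e^{\delta L}$. The maximal inequality for supermartingales gives $\mathbb P(\tau\le n)\le e^{-\delta L}$. Before time $\tau$ we have $x_t\le\delta L$.

Apply Prop. 4(b) at time $n$. Then apply (9) at every $t\le n$, using $\ell_n\ge\ell_t$. This gives

$$\mathbb E[Z_n;\tau>n]\le\hat{\mathbb E}\big[e^{-\gamma\ell_n};\ \Omega_n,\ -(1+\delta)L\le x_t\le\delta L\text{ for all }t\le n\big]+(n+1)e^{-\delta L}.\tag{14}$$

Since $\ell$ is non-decreasing, the event on the right implies

$$U(X)\le(1+2\delta)L,\qquad-\ell_n\le X_n+(1+2\delta)L.\tag{15}$$

Condition on $s$. Interpolate all processes in (10) linearly, rescale time to $[0,K]$, and divide their values by $M$. Call the rescaled drift $d$.

By Donsker's theorem, the rescaled $\Xi$ can be coupled to a Brownian motion $B$ with uniform distance tending to zero in probability. This coupling does not depend on $s$ or on the model. By Prop. 5(a), the rescaled $H$ is negligible on $\Omega_n$. Because $(1+2\delta)L/M<1$, it follows that outside an event of probability $o(1)$, the conditions $\Omega_n$ and (15) imply

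$$U(B+d)\le1,\qquad e^{-\gamma\ell_n}\le e^{\lambda}\,e^{\lambda(B+d)(K)}.$$

The integrand in (14) is at most one, and Prop. 3(a) holds for every $d$. Hence

$$\mathbb E[Z_n;\tau>n]\le e^{2\lambda-K(G(\rho)+\lambda\rho)}+o(1).$$

Apply Jensen's inequality to $Z_n\mathbf 1\{\tau>n\}+\mathbf 1\{\tau\le n\}$. On $\{\tau\le n\}$, use $\log z\le\sqrt z$ and the Cauchy–Schwarz inequality. We obtain

$$\mathbb E\log Z_n\le\log\big(\mathbb E[Z_n;\tau>n]+e^{-\delta L}\big)+e^{-\delta L/2}\le2\lambda-K\big(G(\rho)+\lambda\rho\big)+o(1).$$

Prop. 4(a) now yields

$$\liminf\frac{L^2\Delta}{V}\ge\frac{G(\rho)+\lambda\rho-2\lambda/K}{(1+3\delta)^2}-\frac{\lambda\rho}{1+3\delta}.$$

Letting $K\to\infty$ and $\delta\to0$ gives the lower bound $G(\rho)$.

**Upper bound.** Only $\log S\ge(\rho-o(1))VT/L$ is needed here. Fix $0<\delta<1/7$, and put

$$M=(1-6\delta)L,\qquad\rho'=(1-7\delta)\rho,\qquad\eta=\delta\rho/4 .$$

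Consider the open set of continuous paths $x$ on $[0,K+1]$ that satisfy two conditions:

- on $[0,K]$, the rise is less than $1+\delta$, and $|x(K)+\rho'K|<2\eta K$;
- on $[K,K+1]$, the rise is less than $\delta$, and $-3<x(K+1)-x(K)<-2$.

For $x(t)=B(t)-\rho't$ the two conditions are independent. The second has a positive probability that does not depend on $K$. By Prop. 3(b), we can fix $K\ge3/\eta$ such that their joint probability exceeds $e^{-K(G(\rho')+2\eta)}$.

In Sec. 5.2, take $a=\rho'V/M$, $n=\lceil(K+1)M^2/V\rceil$ and $J=\lceil L^4/n\rceil$. Call a block good if its interpolated trajectory, rescaled to $[0,K+1]$ and divided by $M$, lies in this open set. Donsker's theorem gives, for large $C$,

$$p_0\ge e^{-K(G(\rho')+2\eta)}.$$

A good block has total increment at least $x_*=-(\rho'+3\eta)KM$ and rise $O(L)$, so its steps exceed $-L^3$.

Within a good block, every interval gains less than $(1+2\delta)M$. An interval that reaches the end of the block gains less than $\delta M$. The whole block loses more than $M/2$. Thus, on $\mathcal G$,

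$$X(I)\le(1+3\delta)M-\big(j(I)-2\big)_+\,M/2 .$$

Since $(1+3\delta)M\le(1-3\delta)L$ and $\log p_0=O(1)$, condition (13) holds.

Moreover, $\rho'+3\eta<(1-6\delta)\rho$, so $-x_*/n\le(\rho'+3\eta)V/M<(\log S)/T$ for large $C$. Corollary 1 gives

$$\limsup\frac{L^2\Delta}{V}\le\frac{G(\rho')+2\eta}{(1-6\delta)^2}.$$

Let $\delta\to0$. The upper bound is attained by classical HMMs, and the lower bound applies to them because one extra state does not affect the asymptotics. □

### 6.2 Lists of Positive Rate

We prove Theorem 2.

**Lower bound.** Fix $\delta>0$ with $r'=r+3\delta<V$. Put $\kappa'=\kappa(r')$ and $v=\Lambda'(\kappa')-r'$, which is positive by strict convexity of $\Lambda$. Let $n=\lceil(1+2\delta)L/v\rceil$. By Cramér's theorem,

$$q:=\mathbb P\big(\Xi_n\ge(r'+v)n\big)=e^{-\kappa'vn+o(n)}=C^{-(1+2\delta)\kappa'+o(1)}.$$

Take $N=\lceil L\rceil n$ and $\gamma=q/L^5$. We claim that, for all models,

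$$-\mathbb E\log Z_N\ge(1-o(1))\,\gamma\,(r+\delta)N.\tag{16}$$

Given (16), Prop. 4(a) yields $\Delta\ge(\delta-o(1))\gamma$. The lower bound then follows as $\delta\to0$.

Divide the $N$ steps into $\lceil L\rceil$ blocks of length $n$. Call a block *slow* for $s$ if the increment of the drift $d_t$ in (10) over that block is at least $-(r+2\delta)n$.

*Case 1: every block is slow with probability at most $L^{-2}$.* Then $d_N\le-(r+2\delta)N$ with probability $1-o(1)$. Consider the event

$$\mathcal A=\Omega_N\cap\{\ell_N<(r+\delta)N\}.$$

Since $\gamma N\to0$, we have $e^{-\gamma\ell_N}\ge1/2$ on $\mathcal A$. By (9), the part of $\mathcal A$ on which $x_N<-(1+\delta)L$ has probability $o(1)$.

On the rest of $\mathcal A$, the inequality $x_0\le0$ gives $X_N\ge-(1+\delta)L-(r+\delta)N$. Together with the bound on $d_N$, this forces $\Xi_N-H_N\ge\delta N-(1+\delta)L$. By Chebyshev's inequality and Prop. 5(a), we conclude that $\hat{\mathbb P}(\mathcal A)=o(1)$. Therefore

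$$-\mathbb E\log Z_N\ge1-\mathbb EZ_N=1-\hat{\mathbb E}[e^{-\gamma\ell_N};\Omega_N]\ge(1-o(1))\big(1-e^{-\gamma(r+\delta)N}\big),$$

which is (16).

*Case 2: some block $(t,t']$ is slow with probability greater than $L^{-2}$.* For $z>0$ we have $-\log z\ge1-z+\frac14z\,\mathbf 1\{z\ge e\}$. Since $\mathbb EZ_{t'}\le1$, Prop. 4 gives

$$-\mathbb E\log Z_N\ge-\mathbb E\log Z_{t'}\ge\tfrac14\big(1-\mathbb E[Z_{t'};Z_{t'}<e]\big)=\tfrac14\,\hat{\mathbb E}\,\Psi,$$

where $\Psi=1-e^{-\gamma\ell_{t'}}$ on $\Omega_{t'}\cap\{Z_{t'}<e\}$, and $\Psi=1$ elsewhere.

By (9), the event $\Omega_t\cap\{e^{-\gamma\ell_t}\ge\frac12,\ x_t<-(1+\delta)L\}$ has probability at most $2e^{-\delta L}$. Condition on values of $s$ and $Y_{1:t}$ outside this event for which the block is slow. We show that the conditional mean of $\Psi$ is at least $q$.

If $\Omega_t$ fails or $e^{-\gamma\ell_t}<1/2$, then $\Psi\ge1/2$. Otherwise $x_t\ge-(1+\delta)L$, and we apply Prop. 5(b). Under its first alternative, $\Omega_{t'}$ fails with probability at least $c_*\ge q$. Under its second, with probability $q$ the walk $\Xi$ gains at least $r'n+(1+2\delta)L$, and $H$ then gains at most $\delta n$. In that case either $\Omega_{t'}$ fails or

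$$\log Z_{t'}\ge x_{t'}\ge x_t+X_{t'}-X_t\ge\delta L\ge1,$$

so $\Psi=1$.

It follows that $-\mathbb E\log Z_N\ge q/(5L^2)$ for large $C$. As $\gamma N=O(q/L^3)$, this implies (16).

**Upper bound.** By monotonicity in $S$ we may assume $r\le V(1-\log2)$. Fix a small $\delta>0$. In Sec. 5.2, take

$$a=r-2\delta,\qquad J=1,\qquad n=N=\lceil L^2\rceil,\qquad x_*=-(r-\delta)N .$$

Put $\kappa=\kappa(a)<1$, so that $\mathbb Ee^{\kappa X(I)}=1$ for every interval $I$. Call a trajectory good if its rise is at most $(1-\delta)L$, its endpoint is at least $x_*$, and its steps are at least $-L^3$. With $\zeta=N^2e^{-\kappa(1-\delta)L}$, Chernoff's bound and a union bound give $1-p=O(\zeta)$.

On $\mathcal G$, the exponent $X(I)-(1-\delta)L$ is non-positive. Each factor in (11) is therefore at most $2e^{\kappa(X(I)-(1-\delta)L)}$. Increments over disjoint intervals are independent, and removing the conditioning costs a factor of at most two. Hence $\operatorname{Var}Z\le2\sum_{i\ge1}(2\zeta)^i$, and so $\mathbb E(Z-1)^2=O(\zeta)$.

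For large $C$ we have $S_0e^{x_*}/C\ge2$. Furthermore, for all $z\ge0$,

$$-\log\max\{\min(z,2),\,e^{-A_1N}\}\le1-z+4A_1N(z-1)^2,$$

as one checks separately for $z<\frac12$, $\frac12\le z\le2$ and $z>2$. Prop. 6 for independent data now gives $\Delta=O(\zeta+L^2/C)$. Letting $\delta\to0$ completes the proof. □

### 6.3 Hard EM and Exact EM

It remains to prove Theorem 1 at its endpoints. For $\rho=\infty$, use $\Delta\ge0$ and the upper bound of Sec. 6.1 with arbitrarily large finite $\rho$. For $\rho=0$, the lower bound of Sec. 6.1 applies with arbitrarily small positive $\rho$, and $G$ is continuous.

For the upper bound at $\rho=0$ it suffices to take $S=1$. Fix a small $\delta>0$, and put $M=(1-6\delta)L$, $n=\lceil L^{5/2}\rceil$ and $J=\lceil L^4/n\rceil$.

We use Mogulskii's small deviation theorem in the form of Gantert et al. (2011, Lemma 2.1). For a centered random walk with step variance $V$ and finite third moment, and for $M\to\infty$ with $M^2/n\to0$, it gives

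$$\frac{M^2}{n}\log\mathbb P\big((\delta-1)M\le\Xi_t\le\delta M\text{ for all }t\le n,\ \ \Xi_n\ge0\big)\to-\frac{\pi^2V}{2}.$$

For some $u\in[0,\delta M]$, the additional condition $\Xi_n\in[u,u+1]$ retains at least a fraction $1/(\delta M+1)$ of this probability. Let the resulting event define the good blocks. Then

$$\log(1/p_0)=(1+o(1))\frac{\pi^2Vn}{2M^2}=O(\sqrt L).$$

Choose $a=(u+1+\log(1/p_0))/n$. The increment of a good block then lies between $x_*=\log p_0-1$ and $\log p_0$, and its steps exceed $-L^3$. Every interval within it gains at most $M$, and every initial segment gains at most $\delta M$. On $\mathcal G$ we therefore have

$$X(I)\le(1+\delta)M+\big(j(I)-2\big)_+\log p_0,$$

which implies (13). Corollary 1 gives $\Delta\le(1+o(1))\,\pi^2V/(2M^2)$. Letting $\delta\to0$ completes the proof of Theorem 1. □

## 7 Discussion

**Relation to hard EM.** The elementary inequality $\mathcal F_S\le\mathcal F_1+\log S$ leaves room for a constant-factor improvement on Viterbi training once $\log S$ is of order $T/L^2$. Theorem 1 shows that $\log S$ must be larger by a further factor of order $L$. Beyond that scale the gain is substantial. For long sequences of independent data, hard EM reaches a small price $\epsilon$ with

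$$C=\exp\Big((\pi+o(1))\sqrt{V/(2\epsilon)}\Big)$$

states, and no fewer. Lists of any fixed rate $0<r\le V(1-\log2)$ need only $C=\epsilon^{-1/\kappa(r)+o(1)}$ states.

**Relation to exact EM.** The leading term in Theorem 1 is caused entirely by truncation, since it vanishes for unrestricted lists. For independent data, exact EM has price zero already with one state, because finite Gaussian mixtures approximate $f$ in Kullback–Leibler divergence. The additional states serve only to concentrate the posterior on fewer paths.

**Relation to tempered EM.** Raising the posterior to a power is another way to interpolate between hard and exact EM (e.g. Samdani et al., 2012). Our lower bound replaces the list by the power $1+\gamma$, with $\gamma$ close to $-G'(\rho)/L$. The matching upper bound shows that this replacement loses nothing to leading order at the optimum. The tempered recursion (8) has the cost of an ordinary forward pass, whereas the corresponding lists are exponentially long in $T$.

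**Outlook and Conclusion.** The results describe the global optimum of the expected objective. They do not address local optima of the TV-EM iteration or finite training sets. Compact support is what forces narrow emissions and makes $G$ universal; for independent Gaussian data, for instance, the price is zero. The lower bounds also use that transitions and emissions are determined by the latent path, so models with direct feedback from earlier observations are not covered. Finally, the exact exponent in Theorem 2 remains open for $r>V(1-\log2)$.

## Appendix

### Appendix A: The Eigenvalue Problem

**Proof of Proposition 1.** The minimizer $\psi_b$ defining $R(b)$ can be taken positive on $[0,1)$. It solves

$$-\psi''=R\psi,\qquad\psi'(0)=b\,\psi(0),\qquad\psi(1)=0 .$$

Hence it is proportional to $\sin(\omega(1-x))/\omega$, where $R=\omega^2<\pi^2$ and $b=-\omega\cot\omega$. As a function of $R\in(-\infty,\pi^2)$, $b$ is analytic, has range $\mathbb R$, and has the positive derivative $(2\omega-\sin2\omega)/(4\omega\sin^2\omega)$. So $R$ is analytic in $b$, and $\rho=R'(b)/2$ is given by (5).

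As a minimum of affine functions, $R$ is concave. By (5), $\rho$ tends to $\infty$ and to $0$ at the two ends of the range. Together with analyticity, this makes $R'/2$ a decreasing bijection onto $(0,\infty)$.

Differentiating the minimum gives $R'(b)=\psi_b(0)^2$. Thus $\psi_b$ also attains the minimum in (4), and $\int\psi_b'^2=R(b)-2b\rho$. This gives the stated formula for $G$, and direct integration gives (5). The limits $\pi^2/2$ as $\rho\to0$ and $0$ as $\rho\to\infty$ follow from (5). The first equals $G(0)$ by Wirtinger's inequality.

For the last claim, let $x(t)=B(t)+bt$. The process $\tilde x(t)=x(t)-\min_{u\le t}x(u)$ is Brownian motion with drift $b$, reflected at zero, and $U(x)=\max_t\tilde x(t)$. The function $h(y)=e^{-by}\psi_b(y)$ satisfies

$$\tfrac12h''+bh'=-\mathcal E(b)\,h,\qquad h'(0)=0,\qquad h(1)=0 .$$

By Itô's formula, $e^{\mathcal E(b)t}h(\tilde x(t))$, stopped when $\tilde x$ reaches one, is a martingale. Therefore $\Pi_K(t\mapsto bt)\ge e^{-\mathcal E(b)K}h(0)/\max h$.

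For the reverse bound, use the corresponding function on $[0,1+\eta]$. It is bounded away from zero on $[0,1]$, so the same martingale argument bounds $\Pi_K(t\mapsto bt)$ by a constant times $e^{-\mathcal E_\eta K}$, where

$$2\mathcal E_\eta=b^2+\frac{R((1+\eta)b)}{(1+\eta)^2}.$$

Let $K\to\infty$ and then $\eta\to0$. □

### Appendix B: The Influence of the Data Law

**Proof of Proposition 5.** Fix $\sigma_0>0$, and call an edge *wide* if its covariance has an eigenvalue greater than $\sigma_0^2$. The projection of $Q$ onto any direction has length at most $\sqrt D$. A wide edge therefore emits outside $Q$ with probability at least some $c_*=c_*(\sigma_0)>0$.

Condition on $s$. The projected observations $\bar Y_t$ are then independent. By (1), $H_n$ is Lipschitz in each of them with constant $A'=A/(1-\theta)$.

(a) Suppose that $i$ of the first $n$ edges are wide. Projection onto $Q$ is $1$-Lipschitz and $Q$ is bounded, so the Efron–Stein inequality gives $\operatorname{Var}(H_n\mid s)\le A'^2D(\sigma_0^2n+i)$.

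The martingale $\hat{\mathbb E}[H_n\mid s,\bar Y_{1:t}]$ differs from $H_t$ by at most $A\sqrt D/(1-\theta)^2$, again by (1). Doob's inequality gives

$$\hat{\mathbb E}\big[\max_{t\le n}H_t^2\ \big|\ s\big]\le A_2\,(1+i+\sigma_0^2n),$$

where $A_2$ depends only on the data law.

If $i>\sqrt n$, then $\hat{\mathbb P}(\Omega_n\mid s)\le(1-c_*)^{\sqrt n}$. Otherwise, Markov's inequality bounds the probability in question by $A_2\sigma_0^2/\eta^2+o(1)$. Let $n\to\infty$ and then $\sigma_0\to0$.

(b) If one of the $n$ edges is wide, the first alternative holds. Otherwise, compare the observations with an independent copy drawn along the same path. By (1), observations up to time $t$ change $H_{t+n}-H_t$ by $O(1)$. Hence

$$H_{t+n}-H_t\le A'\sigma_0\sum_{u=t+1}^{t+n}\big(|g_u|+\sqrt D\big)+O(1).$$

If $\Xi_{t+n}\ge\Xi_t$, then $\sum_u|g_u|^2\le Dn$, and the right side is at most $2A'\sigma_0\sqrt D\,n+O(1)$. Choose $\sigma_0$ with $2A'\sigma_0\sqrt D<\delta$. □
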